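# Homogeneous Higher-Order Competition Can Approximate Any Flow on a Closed Manifold, up to One Fast Rotation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lotka–Volterra network is homogeneous if relabelling its neurons leaves the couplings unchanged, so that the neurons differ only in their constant inputs. Under pairwise inhibition its outcomes are winner-take-all (WTA), winner-share-all (WSA) and variant winner-take-all (VWTA). It has been suggested that this short list reflects homogeneity and is unrelated to the interaction order. We show that homogeneity does not have this effect. We give one homogeneous competitive law, with fixed integer coefficients and interactions of orders three and four, that has the following property. For every smooth flow on a closed manifold and every $C^1$ accuracy, each sufficiently large network has an open set of inputs for which it reproduces the flow, up to one fast rotation, on a locally attracting invariant manifold. If one coupling parameter is chosen small enough for the target, the same holds for three-body inhibition with an added linear self-inhibition, and for every uniform order $t\ge4$. For $t\ge5$ the tensor can be arbitrarily close to the all-ones tensor of the exact WTA network. In particular, inputs alone can create any finite number of stable limit cycles or of positive Lyapunov exponents. Our tensors are nonnegative but, necessarily, not supersymmetric. The purely three-body case remains open.

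**Key words:** Higher-order interactions, hypergraphs, Lotka–Volterra competition, winner-take-all, invariant manifolds

## 1 Introduction

A standard model of neural selection consists of identical neurons that all inhibit one another and receive different constant inputs. Fukai and Tanaka [1] analyzed its Lotka–Volterra (LV) form and found three outcomes. In WSA several neurons stay active. In WTA only the neuron with the largest input does. In VWTA there is one winner, whose identity may depend on the initial state.

Higher-order LV models are now studied with tensor and algebraic methods [2–4]. Zhao, Cui, Zhang, Du and Zheng [2] extended the model of [1] to an arbitrary interaction order $t$:

$$\dot z_i=z_i\big(b_i-kS_1^{\,t-1}-(1-k)z_i^{t-1}\big),\qquad S_r=\sum_{j=1}^n z_j^r. \tag{1}$$

They recovered the same three outcomes at every order, and suggested that this pattern may be intrinsic to competition in a homogeneous network. We take *homogeneous* to mean that the couplings are unchanged by every relabelling of the neurons. At order two this condition gives exactly the family (1), up to normalization. At higher orders it allows a few more coupling constants, whose number stays bounded as $n$ grows. The suggestion is plausible for this larger class, since classical theorems exclude oscillations under a common monotone inhibition [5] and under symmetric couplings [6].

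Earlier constructions of arbitrary dynamics write the target into the interactions. Smale [7] designed the nonlinear growth rates of a competitive system. Kozlov and Vakulenko [8] designed the matrix of an LV system with several resources. Funahashi and Nakamura [9] and Beiran et al. [10] designed the connectivity of a recurrent network, whose rank in [10] equals the dimension of the target. Poláčik [11] obtained realization results for parabolic equations. Chaos has also been observed in homogeneous systems, for example in an LV model with added memory variables [12] and in phase oscillators with nonpairwise coupling [13]. These results do not determine what a homogeneous inhibitory LV network can do when only its inputs are free.

We study this question for networks such as

$$\dot z_i=z_i\Big(b_i-z_i^2-2\sum_{j\ne i}z_j^2-2z_iS_2-S_1^2\sum_{j\ne i}z_j\Big),\qquad i=1,\dots,n. \tag{2}$$

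We say that a network *emulates* a flow if, on a locally attracting invariant manifold, its state sampled once per cycle of a fast oscillation follows that flow with a prescribed $C^1$ accuracy (Definition 3). Our contributions are the following.

1. For all sufficiently large $n$, suitable constant inputs make (2) emulate any given smooth flow on a closed manifold (Theorem 3). No coupling constant depends on the flow or on $n$, and the neurons communicate only through $S_1$ and $S_2$.
2. With one small coupling parameter, the same is true for three-body inhibition together with linear self-inhibition (Theorem 3). Three is the least possible maximal order.
3. With one small coupling parameter, it is true at every uniform order $t\ge4$ (Theorem 4). For $t\ge5$, arbitrarily small homogeneous perturbations of (1) with $k=1$ suffice (Theorem 5).
4. As the main tool, we prove that the scalar equations $L(d/ds)u=u^2$, with $L$ a real polynomial, emulate all such flows (Theorem 1).

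These results concern tensors outside the family (1), so they do not contradict the conclusions of [2] about that family.

Section 2 gives definitions and perturbation lemmas. Sections 3 and 4 treat the scalar equation and a reduced population model. Sections 5 and 6 prove the results on competitive networks. Section 7 describes some resulting outcomes, and Section 8 concludes.

## 2 PRELIMINARIES

Time is denoted by $s$, interaction order by $t$, and the imaginary unit by $\mathrm i$.

### 2.1 Homogeneous Competitive Networks

For tensors $\mathcal A_t\in\mathbb R^{[t,n]}$ and inputs $b\in\mathbb R^n_{++}$, consider

$$\dot z_i=z_i\big(b_i-f_i(z)\big),\qquad f(z)=\sum_{t\ge2}\mathcal A_tz^{t-1}. \tag{3}$$

The sum is finite, and $(\mathcal A_tz^{t-1})_i=\sum(\mathcal A_t)_{ii_2\cdots i_t}z_{i_2}\cdots z_{i_t}$. We take each tensor to be symmetric in its last $t-1$ indices. Its entries then have the signs of the corresponding monomial coefficients of $f_i$.

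**Definition 1.** Network (3) is *competitive* if all tensor entries are nonnegative. It is *uniform of order $t$* if only $\mathcal A_t$ is present. It is *homogeneous* if $(\mathcal A_t)_{\pi(i_1)\cdots\pi(i_t)}=(\mathcal A_t)_{i_1\cdots i_t}$ for every $t$ and every permutation $\pi$ of the neurons.

The network is homogeneous whenever $f_i$ is the same polynomial in $z_i,S_1,S_2,\dots$ for all $i$. In a homogeneous tensor all entries with distinct indices are equal, as for a complete undirected hypergraph. However, $\mathcal A_{iij}$ and $\mathcal A_{jii}$ may differ, so the tensor need not be supersymmetric. The following observation is classical; compare [6].

**Proposition 1.** *If all tensors in (3) are supersymmetric, then every nonempty compact invariant subset of $\mathbb R^n_+$ contains an equilibrium. This applies to (1) and to every homogeneous pairwise network.*

**Proof.** The function $E=\sum_t t^{-1}z^\top\mathcal A_tz^{t-1}-b^\top z$ satisfies $\dot E=-\sum_iz_i(b_i-f_i)^2$. A minimum point of $E$ on the invariant set is therefore an equilibrium. A homogeneous matrix has equal off-diagonal entries and so is symmetric. $\square$

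### 2.2 Invariant Manifolds and Emulation

**Definition 2.** Let $\mathcal M$ be a compact $C^1$ submanifold without boundary, invariant under a flow $\Phi_s$. A number $\alpha\ge0$ is a *tangential rate* if, for some $C>0$,

$$|D\Phi_sv|\ge C^{-1}e^{-\alpha s}|v|\qquad(s\ge0,\ v\in T\mathcal M).$$

The manifold is *normally attracting* if the map induced by $D\Phi_s$ on its normal bundle has norm $O(e^{-\alpha's})$, where $\alpha'$ exceeds some tangential rate. For a diffeomorphism, $s$ ranges over the integers.

A *target* is a pair $(X,\varepsilon)$, where $X$ is a smooth vector field on a closed connected manifold $M$ and $\varepsilon>0$. We write $\phi_s$ for the flow of $X$ and fix a distance $d_{C^1}$ on $C^1(M,M)$.

**Definition 3.** A system with flow $\Phi_s$ *contains* the target if there is a $C^1$ embedding $\iota$ of $M$ such that $\iota(M)$ is normally attracting and

$$\max_{0\le s\le1}d_{C^1}(\iota^{-1}\Phi_s\iota,\phi_s)<\varepsilon .$$

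It *emulates* the target if it has a normally attracting manifold $\mathcal M$ with a global cross-section $\iota(M)$, where $\iota$ is a $C^1$ embedding, whose first-return map $P$ satisfies

$$\max_{1\le j\le q}d_{C^1}(\iota^{-1}P^j\iota,\phi_{j/q})<\varepsilon$$

for some integer $q>1/\varepsilon$. Network (3) *can be programmed for* the target if, for a nonempty open set of inputs $b\in\mathbb R^n_{++}$, it emulates the target on a manifold in $\mathbb R^n_+$.

An emulating manifold has dimension $\dim M+1$, and one unit of target time takes $q$ cycles. Emulation is preserved by smooth coordinate changes and by positive constant rescalings of time. An emulating manifold contains no equilibrium, so the networks of Proposition 1 cannot be programmed for any target.

### 2.3 Persistence and Approximation

**Lemma 1** ([16, 17]). *Let $\mathcal M$ be normally attracting for a flow or a diffeomorphism. Every system sufficiently $C^1$-close to the given one near $\mathcal M$ has a normally attracting manifold that is the image of $\mathcal M$ under an embedding $C^1$-close to the inclusion. This manifold is the largest invariant set in a fixed neighbourhood of $\mathcal M$, and it attracts a neighbourhood of itself. Its rates can be taken arbitrarily close to $\alpha,\alpha'$ as the perturbation tends to zero.*

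**Lemma 2.** *Fix a target, and let "the property" mean either containing it or emulating it on a manifold $\mathcal M$.*

*(i) The property persists under perturbations that are $C^1$-small near $\mathcal M$.*

*(ii) Suppose that the restriction of a system to a locally invariant $C^2$ submanifold $\mathcal W$ has the property, with tangential rate $\alpha$. If the linearized flow normal to $\mathcal W$ decays along $\mathcal M$ at a uniform exponential rate greater than $\alpha$, then the whole system has the property.*

*(iii) Consider*

$$\dot x=F(x,y,\tau),\qquad \eta\dot y=G(x,y,\tau),$$

*with $F,G$ smooth. Suppose that $Y$ is smooth on an open set $U$, that $G(x,Y(x),0)=0$, and that $D_yG(x,Y(x),0)$ is Hurwitz there. If $\dot x=F(x,Y(x),0)$ has the property on $\mathcal M\subset U$, then so does the full system for all sufficiently small $\eta>0$ and $|\tau|$.*

*In (i) and (iii) the new manifold tends to $\mathcal M$, or to its lift by $Y$. Any fixed number greater than an old tangential rate is a new tangential rate once the perturbation is small enough.*

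**Proof.** Part (i) follows from Lemma 1, because finite-time maps and transverse return maps vary continuously in $C^1$. In (ii), the linearized flow normal to $\mathcal M$ is block triangular, and both diagonal blocks decay faster than a tangential rate.

For (iii), Fenichel's theorem [18] gives a locally invariant graph $y=Y(x,\tau,\eta)$ over a compact neighbourhood of $\mathcal M$. It is $C^3$ in all arguments, equals $Y(x)$ at $\tau=\eta=0$, and has normal decay rate of order $1/\eta$. Apply (i) on this graph and then (ii). $\square$

The next statement is a variant of the approximation of flows by recurrent networks [9]. We write $x^{[3]}$ for the componentwise cube.

**Proposition 2.** *Every target is contained in a system*

$$\dot x=Wx-\operatorname{diag}(d_1,\dots,d_m)\,x^{[3]},\qquad W\in\mathbb R^{m\times m},\quad d_j>0, \tag{4}$$

*on a manifold where $x_1>0$.*

**Proof.** Embed $M$ in the interior of a closed Euclidean ball $B$, and let $\Pi$ be the nearest-point projection near $M$. For large $K$, the manifold $M$ is normally attracting for $\tilde X(\xi)=X(\Pi\xi)-K(\xi-\Pi\xi)$. Extend $\tilde X$ smoothly to $B$.

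The functions $(1+a^\top\xi)^{1/3}$, with $|a^\top\xi|<1$ on $B$, span a dense subspace of $C^1(B)$. Indeed, their derivatives with respect to $a$ at $a=0$ lie in the closed span, and these are nonzero multiples of all monomials. Approximate $\tilde X(\xi)+\xi^{[3]}$ by a finite sum $\sum_{l\ge1}v_l(1+a_l^\top\xi)^{1/3}$, and consider

$$\dot\xi=\sum_{l\ge1}v_ly_l-\xi^{[3]},\qquad \eta\dot y_0=y_0-y_0^3,\qquad \eta\dot y_l=y_0+a_l^\top\xi-y_l^3 .$$

This has the form (4), with $x_1=y_0$. The fast equations vanish at $y_0=1$, $y_l=(1+a_l^\top\xi)^{1/3}$. Their Jacobian there is triangular with negative diagonal. Lemma 2(i) and (iii) finish the proof. $\square$

## 3 The emulation of flows by a scalar quadratic equation

**Theorem 1.** *For every target there is a monic real polynomial $L$ such that*

$$L(d/ds)\,u=u^2, \tag{5}$$

*regarded as a system in $\mathbb R^{\deg L}$, emulates the target.*

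The proof stores the variables of (4) in the amplitudes of different harmonics of $u$, which interact through the term $u^2$. We first construct the amplitude equations.

Let $\Omega$ be a finite set of positive integers containing $2$ and $15$. For $A\in\mathbb C^\Omega$ put $A_{-\omega}=\bar A_\omega$ and

$$\mathcal N_\omega(A)=\sum_{\nu,\nu'\in\pm\Omega,\ \nu+\nu'=\omega}A_\nu A_{\nu'} .$$

Given complex constants $\gamma_\omega,R_\omega$, consider

$$\dot A_\omega=\gamma_\omega A_\omega+R_\omega\mathcal N_\omega-\mathrm i\omega\vartheta A_\omega,\qquad \vartheta=\frac{\operatorname{Im}(\gamma_2A_2+R_2\mathcal N_2)}{2A_2}, \tag{6}$$

on $\Sigma=\{A: A_2\in(0,\infty),\ \operatorname{Im}A_{15}>0\}$. The term containing $\vartheta$ keeps $A_2$ real.

**Proposition 3.** *For every target there are $\Omega$, $\gamma_\omega$ and $R_\omega\ne0$ such that (6) contains the target.*

**Proof.** Take system (4) from Proposition 2. Let $\Omega$ consist of three disjoint groups:

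- the *signals* $\omega_j=15^j$, for $1\le j\le m$;
- the *pumps* $\omega_j+\omega_l$, for $1\le j\le l\le m$;
- the *carriers*, which are the even numbers in $[2,2\omega_m]$ not divisible by $3$.

Signals are odd multiples of $3$, and pumps are multiples of $6$. By uniqueness of expansions in base $15$, the pumps are distinct and none is a difference of two signals. Hence the following are the only terms that occur, where factors may be conjugated.

- For a carrier, $\mathcal N_\omega$ contains carrier–carrier and carrier–pump products.
- For the pump $\omega_j+\omega_l$, it contains carrier–carrier products, pump–pump products and the term $(2-\delta_{jl})A_{\omega_j}A_{\omega_l}$. Here $\delta_{jl}$ is the Kronecker symbol.
- For a signal, $\mathcal N_{\omega_j}=2\sum_lA_{\omega_j+\omega_l}\bar A_{\omega_l}$.

*Step 1: the carriers alone.* Set the other amplitudes to zero, and write $A_c=\eta^c\xi_c$ for each carrier $c$. Choose

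$$(\gamma_2,R_2)=(1,-\tfrac12\eta^{-4}),\quad(\gamma_4,R_4)=(-3,3),\quad(\gamma_c,R_c)=(-1,1)\ \ (c>4).$$

As $\eta\to0$, the carrier equations tend to

$$\begin{aligned}
\dot\xi_2&=\xi_2(1-\operatorname{Re}\xi_4),\\
\dot\xi_4&=3(\xi_2^2-\xi_4)-4\mathrm i\vartheta\xi_4,\\
\dot\xi_c&=-\xi_c+\sum_{c'+c''=c}\xi_{c'}\xi_{c''}-\mathrm ic\vartheta\xi_c\qquad(c>4),
\end{aligned}$$

where $\vartheta=-\frac12\operatorname{Im}\xi_4$ and $c',c''$ are positive carriers.

Every carrier $c>2$ is a sum of two carriers, either $2+(c-2)$ or $4+(c-4)$. So there is an equilibrium with $\xi_2=\xi_4=1$ and all coordinates real and positive. Its Jacobian is block triangular. The block of $(\xi_2,\operatorname{Re}\xi_4)$ has trace $-3$ and determinant $6$, and all remaining eigenvalues equal $-1$.

Fix $\eta>0$ small enough that this hyperbolic sink persists, and call it $A^*$. The real subspace is invariant, so $A^*$ is real and positive, and $\vartheta=0$ there. Let $K_{jl}$ be the sum of the carrier–carrier products in $\mathcal N_{\omega_j+\omega_l}$ at $A^*$. Then $K_{jl}>0$, since $2$ and $\omega_j+\omega_l-2$ are carriers.

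*Step 2: signals and pumps with frozen carriers.* Choose nonzero complex numbers $\rho_1,\dots,\rho_m$ that are pairwise linearly independent over $\mathbb R$. Consider

$$\begin{aligned}
\dot A_{\omega_j}&=\gamma_{\omega_j}A_{\omega_j}+\rho_j\sum_lB_{jl}\bar A_{\omega_l},\\
\eta_2\dot B_{jl}&=-B_{jl}+\chi_{jl}\Big(1+\frac{2-\delta_{jl}}{K_{jl}}A_{\omega_j}A_{\omega_l}\Big),
\end{aligned}\tag{7}$$

where $B_{jl}=B_{lj}$ and $\chi_{jl}=\chi_{lj}$. Put $r_j=\sqrt{d_jK_{jj}}$ and choose

$$\gamma_{\omega_j}=W_{jj}-\frac1{\eta_1},\qquad\rho_j\chi_{jj}=-\frac1{\eta_1},\qquad\operatorname{Re}(\rho_j\chi_{jl})=-\frac{r_j}{r_l}W_{jl}\quad(j\ne l).$$

For each unordered pair $\{j,l\}$, the last condition consists of two independent real linear equations for one complex number. It is therefore solvable even when $W$ is not symmetric.

Eliminate $B$ by setting $\eta_2=0$, and substitute $A_{\omega_j}=\mathrm i\sqrt{\eta_1}\,r_j\zeta_j$. This gives

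$$\dot\zeta_j=\frac{\bar\zeta_j-\zeta_j}{\eta_1}+W_{jj}\zeta_j-d_j|\zeta_j|^2\zeta_j-\sum_{l\ne j}\frac{r_l}{r_j}\rho_j\chi_{jl}\bar\zeta_l+O(\eta_1).$$

For $\zeta=x+\mathrm iy$ we have $\eta_1\dot y=-2y+O(\eta_1)$, and the reduced equation on $y=0$ is exactly (4). Apply Lemma 2(iii) twice, fixing first $\eta_1$ and then $\eta_2$. It follows that (7) contains the target. Since $x_1>0$, we have $\operatorname{Im}A_{15}>0$ on the resulting manifold.

*Step 3: the full system.* Substitute $A_{\omega_j+\omega_l}=\eta_3B_{jl}$ in (6), and set

$$R_{\omega_j}=\frac{\rho_j}{2\eta_3},\qquad\gamma_{\omega_j+\omega_l}=-\frac1{\eta_2},\qquad R_{\omega_j+\omega_l}=\frac{\eta_3\chi_{jl}}{\eta_2K_{jl}} .$$

By the list of products above, the vector field extends smoothly to $\eta_3=0$. At that value the carriers evolve autonomously. On the invariant set where they equal $A^*$, the remaining equations are (7).

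Multiply all carrier coefficients $\gamma_c,R_c$ by one large positive number. This leaves $A^*$ unchanged and makes its attraction as fast as we wish. By Lemma 2(ii), the system with $\eta_3=0$ contains the target. By Lemma 2(i), so does the system with small $\eta_3>0$. A final small perturbation makes every $R_\omega$ nonzero. $\square$

**Proof of Theorem 1.** Take the data of Proposition 3, and let $G$ be the vector field (6). Put $\gamma_{-\omega}=\bar\gamma_\omega$ and

$$L_\delta(\lambda)=H(\lambda)\prod_{\omega\in\pm\Omega}(\lambda-\mathrm i\omega-\delta\gamma_\omega),$$

where $H$ is a real Hurwitz polynomial.

*Step 1: choice of $H$.* We want the residue of $1/L_0$ at $\mathrm i\omega$ to be $R_\omega$. This prescribes a nonzero value of $H(\mathrm i\omega)$ for each $\omega\in\Omega$. Take

$$H(\lambda)=\eta^{-3}\prod_{\omega\in\Omega}\big(\lambda^2+\omega^2+\eta(v_\omega+w_\omega\lambda)\big)^3,\qquad v_\omega\in\mathbb R,\quad w_\omega>0 .$$

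This polynomial is Hurwitz for small $\eta>0$. As $\eta\to0$,

$$H(\mathrm i\omega)\to(v_\omega+\mathrm i\omega w_\omega)^3\prod_{\nu\in\Omega\setminus\{\omega\}}(\nu^2-\omega^2)^3 .$$

Every nonzero complex number has a cube root in the open upper half-plane. The prescribed values can therefore be approximated arbitrarily well. By Lemma 2(i), we may fix $H$ and replace the $R_\omega$ by the actual residues.

*Step 2: averaging.* By partial fractions, the equation $L_\delta(d/ds)u=u^2$ has the modal form

$$\begin{aligned}
\dot Z_\omega&=(\mathrm i\omega+\delta\gamma_\omega)Z_\omega+(R_\omega+O(\delta))u^2,\\
\dot y&=Jy+e(\delta)u^2,\qquad u=\sum_{\omega\in\pm\Omega}Z_\omega+y_1 .
\end{aligned}$$

Here $Z_{-\omega}=\bar Z_\omega$, the matrix $J$ is the companion matrix of $H$, and the coefficients are smooth in $\delta$.

The center manifold theorem with parameters [19] gives a locally invariant $C^4$ graph $y=Y(Z,\delta)=O(|Z|^2)$. It is defined on a neighbourhood independent of $\delta$, and its normal decay rate is bounded below by a positive constant.

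On this graph write $Z_\omega=\delta e^{\mathrm i\omega\theta}A_\omega$, with $\theta\in\mathbb R/2\pi\mathbb Z$ and $A\in\Sigma$. These are coordinates on an open set: the condition $A_2>0$ determines $\theta$ modulo $\pi$, and $\operatorname{Im}A_{15}>0$ removes the remaining ambiguity. The equations become

$$\dot A_\omega+\mathrm i\omega(\dot\theta-1)A_\omega=\delta\Big[\gamma_\omega A_\omega+R_\omega e^{-\mathrm i\omega\theta}\Big(\sum_{\nu\in\pm\Omega}e^{\mathrm i\nu\theta}A_\nu\Big)^2\Big]+O(\delta^2).$$

The imaginary part of the equation for $\omega=2$ determines $\dot\theta=1+O(\delta)$. The average of the bracket over $\theta$ is $\gamma_\omega A_\omega+R_\omega\mathcal N_\omega$. Hence the return map to $\theta=0$ satisfies

$$P=\mathrm{id}+2\pi\delta\,G+O(\delta^2)$$

in $C^1$ on compact subsets of $\Sigma$.

*Step 3: the invariant manifold.* Set $\delta=1/(2\pi q)$. The standard error estimate for Euler's method, applied also to the variational equation, shows that $P^j$ differs from the time-$j/q$ map of $G$ by $O(1/q)$ in $C^1$. This holds uniformly for $1\le j\le q$ near the manifold of Proposition 3.

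For large $q$, Lemma 1 gives a nearby normally attracting manifold $M'$ of $P^q$. The set $P(M')$ is also $P^q$-invariant, and it lies in the same neighbourhood because $P$ is close to the identity. Thus $P(M')\subset M'$, and equality follows from $P^q(M')=M'$.

The orbits through $M'$ form a compact $C^1$ manifold with global cross-section $M'$. All return times are $2\pi+O(\delta)$. This manifold is therefore normally attracting within the center manifold, with tangential rate $O(\delta)$. The estimate on $P^j$ gives the inequality in Definition 3, and Lemma 2(ii) restores the $y$-directions. Finally, multiplying $u$ by a constant makes the polynomial monic. $\square$

**Remark 1.** Up to a translation and scaling of $u$, equation (5) belongs to the limit family of generic unfoldings of nilpotent singularities [14]. The rescaling in the next section is the standard one from that theory. The use of a pump at twice a signal frequency to select one real quadrature is borrowed from degenerate parametric oscillators [15].

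## 4 The emulation of flows by a reduced population model

Fix an integer $p\ge2$, and put $g(x)=x-x^p$ and $\sigma(x)=x-2x^p$. Consider

$$\dot x_i=x_i\Big(\beta_i-g(x_i)-\sum_{j=1}^N\sigma(x_j)\Big),\qquad i=1,\dots,N. \tag{8}$$

This system is not competitive. It will arise as the slow dynamics of the competitive networks in Sections 5 and 6.

**Theorem 2.** *For every $p\ge2$ and every target, there are $N$ and $\beta\in\mathbb R^N$ such that (8) emulates the target on a manifold in $\mathbb R^N_{++}$.*

**Proof.** Take $L$ from Theorem 1, and let $\ell$ be its degree. We divide the units into $\ell+1$ groups, indexed by $a=0,\dots,\ell$. The group sizes will encode $L$.

*Step 1: levels and weights.* The function $\mu(x)=xg'(x)=x(1-px^{p-1})$ is positive on $(0,\hat x)$, where $\hat x=p^{-1/(p-1)}$, and it vanishes at both endpoints. Moreover, $\sigma'(0)=1$ and $\sigma'(\hat x)=-1$. Every sufficiently small positive value of $\mu$ is thus attained both at a point where $\sigma'>0$ and at a point where $\sigma'<0$. Fix distinct such values $\mu_0,\dots,\mu_\ell$.

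For a monic real polynomial $Q$ of degree $\ell$, write

$$\frac{Q(\lambda)}{\prod_a(\lambda+\mu_a)}=\sum_a\frac{\varrho_a(Q)}{\lambda+\mu_a}. \tag{9}$$

Then $\sum_a\varrho_a(Q)=1$, and $\varrho_a(\lambda^\ell)\ne0$ for all $a$. Choose $x_a^*\in(0,\hat x)$ such that $\mu(x_a^*)=\mu_a$ and $\sigma'(x_a^*)$ has the sign of $\varrho_a(\lambda^\ell)$. For all $Q$ near $\lambda^\ell$, the weights

$$\pi_a=\frac{\varrho_a(Q)}{x_a^*\sigma'(x_a^*)}$$

are positive. Consider the constrained system

$$\dot x_a=x_a\big(g(x_a^*)-g(x_a)-c\big),\qquad\sum_a\pi_a\big(\sigma(x_a)-\sigma(x_a^*)\big)=0. \tag{10}$$

Here $c=c(x)$ is the value that makes the field tangent to the constraint. It is unique and smooth near $x^*$, because $\sum_a\pi_ax_a^*\sigma'(x_a^*)=1$. The point $x^*$ is an equilibrium, and $(x_1,\dots,x_\ell)$ are local coordinates on the constraint surface.

*Step 2: the linear part.* The Jacobian at $x^*$ acts by

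$$(Jv)_a=-\mu_av_a-x_a^*\,dc(v)$$

on the tangent space $\sum_a\pi_a\sigma'(x_a^*)v_a=0$.

If $Q(\lambda)=0$, then the vector $v_a=x_a^*/(\lambda+\mu_a)$ is tangent by (9). The vector $Jv-\lambda v$ is tangent and is a multiple of the nontangent vector $x^*$, so it vanishes. Thus $J$ has characteristic polynomial $Q$ when the roots of $Q$ are simple. By continuity, this holds for all $Q$ near $\lambda^\ell$. For $Q=\lambda^\ell$ the kernel is spanned by $(x_a^*/\mu_a)_a$, so $J$ is a single nilpotent Jordan block.

Now take $Q=Q_\delta(\lambda)=\delta^\ell L(\lambda/\delta)$. This is polynomial in $\delta$ and equals $\lambda^\ell$ at $\delta=0$. Put $u=x_0-x_0^*$. Since $du$ does not vanish on the kernel of the Jordan block, $(u,\dot u,\dots,u^{(\ell-1)})$ are local coordinates depending smoothly on $\delta$. In these coordinates (10) reads

$$Q_\delta(d/ds)\,u=\kappa(\delta)u^2+\mathcal E. \tag{11}$$

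The term $\mathcal E$ consists of quadratic monomials containing a derivative of $u$, together with a remainder of third order.

*Step 3: $\kappa(0)\ne0$.* Let $\delta=0$ and suppose that $\kappa(0)=0$. Then the vector field is $O(u^3)$ along the curve $(u,0,\dots,0)$. Along this curve,

$$g(x_a)=g(x_a^*)-c+O(u^3)\qquad\text{for all }a.$$

Let $\xi_a(c)$ be the solution of $g(\xi_a)=g(x_a^*)-c$ near $x_a^*$. Then $x_a=\xi_a(c)+O(u^3)$, and the case $a=0$ shows that $dc/du\ne0$ at $u=0$. The constraint gives

$$\sum_a\pi_a\big(\sigma(\xi_a(c))-\sigma(x_a^*)\big)=O(c^3).$$

However, $\sigma(x)=2g(x)-x$, and $g(\xi_a(c))$ is affine in $c$. The second derivative of the left side at $c=0$ is therefore

$$-\sum_a\pi_a\xi_a''(0)=\sum_a\pi_a\frac{g''(x_a^*)}{g'(x_a^*)^3}<0,$$

which is a contradiction.

*Step 4: rescaling.* Substitute $u(s)=\delta^\ell U(\delta s)/\kappa(0)$ in (11). In the time $s'=\delta s$ we obtain

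$$L(d/ds')\,U=U^2+O(\delta),$$

with the error measured in $C^1$ on compact sets. By Theorem 1 and Lemma 2(i), system (10) emulates the target for small $\delta>0$. The manifold shrinks to $x^*$ and has tangential rate $O(\delta)$.

Fix $\delta$ so small that this rate is strictly less than all values $\mu(x_a)$ on the manifold. By Lemma 2(i), these properties survive when the $\pi_a$ are replaced by sufficiently close positive rational numbers. Make this replacement.

*Step 5: finite groups.* Let $\Lambda$ be a large common multiple of the denominators of the $\pi_a$. In (8), let group $a$ consist of $\Lambda\pi_a$ units with the common input

$$g(x_a^*)+\Lambda\sum_{a'}\pi_{a'}\sigma(x_{a'}^*).$$

Consider the invariant subspace where the units within each group agree. There, (8) is the differential equation in (10) with

$$c=\Lambda\sum_a\pi_a\big(\sigma(x_a)-\sigma(x_a^*)\big).$$

Use $(x_1,\dots,x_\ell,c)$ as coordinates. Then $x_0$ is a smooth function of $(x_1,\dots,x_\ell,c/\Lambda)$, and

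$$\Lambda^{-1}\dot c=\sum_a\pi_ax_a\sigma'(x_a)\big(g(x_a^*)-g(x_a)-c\big).$$

At $\Lambda^{-1}=0$, the derivative of the right side with respect to $c$ is close to $-1$, and the reduced system is (10). Lemma 2(iii) gives emulation within the subspace for large $\Lambda$.

For two units $i,j$ of group $a$, we have $\frac d{ds}\log(x_i/x_j)=g(x_j)-g(x_i)$. The linearization of this equation decays at the instantaneous rate $\mu(x_a)$, which uniformly exceeds a tangential rate. Lemma 2(ii) completes the proof. $\square$

**Remark 2.** If $\sigma$ were increasing, (8) would be a competitive system of the type treated by Grossberg [5]. The construction depends on the change of sign of $\sigma'$, which provides residues of both signs in (9).

## 5 The emulation of flows by homogeneous competition

We now obtain (8) from purely inhibitory couplings. One neuron is much more active than the others. The weakly active neurons inhibit it and so relieve one another of part of its inhibition. This indirect effect produces the change of sign of $\sigma'$.

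**Lemma 3.** *Let $p\ge2$, and let $\Psi,\Gamma$ be polynomials in $S_1,S_2,\dots$ with coefficients independent of $n$. Suppose that at a unit coordinate vector, for each vanishing coordinate $z_j$,*

$$\Psi=1,\qquad\partial\Psi/\partial z_j=-2,\qquad\partial\Gamma/\partial z_j=3. \tag{12}$$

*For every target there are $n_0$ and $\tau_0>0$ such that network (3) with*

$$f_i=2S_p-z_i^p+\tau^{p-1}(z_i\Psi+\Gamma) \tag{13}$$

*can be programmed for the target whenever $n\ge n_0$ and $0<\tau<\tau_0$. For $n=n_0$, the manifold lies in $\mathbb R^n_{++}$.*

**Proof.** Take $N$ and $\beta$ from Theorem 2, and first let $n=n_0=N+1$. Write

$$z_i=\tau x_i\ \ (i\le N),\qquad z_n^p=1+\tau^py,\qquad T_r=\sum_{j\le N}x_j^r .$$

Let $\Gamma_0$ be the value of $\Gamma$ at a unit coordinate vector. Since $z_n=1+O(\tau^2)$, condition (12) gives

$$\Psi=1-2\tau T_1+O(\tau^2),\qquad\Gamma=\Gamma_0+3\tau T_1+O(\tau^2).$$

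Also $S_p=1+\tau^p(y+T_p)$. Therefore

$$\begin{aligned}
f_n&=1+\tau^{p-1}(1+\Gamma_0)+\tau^p\big(y+2T_p+T_1+O(\tau)\big),\\
f_i&=2+\tau^{p-1}\Gamma_0+\tau^p\big(g(x_i)+2y+2T_p+3T_1+O(\tau)\big).
\end{aligned}$$

Choose the inputs

$$b_n=1+\tau^{p-1}(1+\Gamma_0),\qquad b_i=2+\tau^{p-1}\Gamma_0+\tau^p\beta_i,$$

which are positive for small $\tau$. In the time $\tau^ps$, the network becomes

$$\begin{aligned}
\dot x_i&=x_i\big(\beta_i-g(x_i)-2y-2T_p-3T_1+O(\tau)\big),\\
\tau^p\dot y&=-p\,(y+2T_p+T_1)+O(\tau),
\end{aligned}$$

with remainders smooth in $(x,y,\tau)$. At $\tau=0$ the fast equation has the attracting root $y=-2T_p-T_1$. At this root,

$$2y+2T_p+3T_1=T_1-2T_p=\sum_j\sigma(x_j).$$

The reduced system is thus (8). Lemma 2(iii) gives emulation in $\mathbb R^n_{++}$ for all small $\tau$, with tangential rate $O(\tau^p)$ in the original time. By Lemma 2(i), the same holds for an open set of inputs.

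For $n>n_0$, give the additional neurons inputs in $(0,1)$. The face where they vanish is invariant and carries the network just considered. Along the manifold their growth rates are at most $-1+O(\tau)$, independently of $n$. Lemma 2(ii) applies. $\square$

Besides (2), we consider the network with

$$f_i=z_i^2+2\sum_{j\ne i}z_j^2+\tau\Big(3z_i+\tfrac32S_1^2-2z_iS_1\Big). \tag{14}$$

For $0<\tau\le1$, every quadratic monomial in (14) has a positive coefficient. So (14) consists of a strictly positive homogeneous tensor of order three and the linear self-inhibition $3\tau z_i$.

**Theorem 3.** *For every target there are $n_0$ and $\tau_0\in(0,1]$ such that, for all $n\ge n_0$, the following homogeneous competitive networks can be programmed for the target:*

*(i) network (2);*

*(ii) network (3) with inhibition (14), for every $0<\tau<\tau_0$.*

**Proof.** For (ii), apply Lemma 3 with $p=2$, $\Psi=3-2S_1$ and $\Gamma=\frac32S_1^2$.

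For (i), the inhibition in (2) equals

$$2S_2-z_i^2+z_i(2S_2-S_1^2)+S_1^3.$$

Substitute $z=\tau\tilde z$ and $b=\tau^2\tilde b$, and use the time $\tau^2s$. The result is (13) with $p=2$, $\Psi=2S_2-S_1^2$ and $\Gamma=S_1^3$. These polynomials satisfy (12), so Lemma 3 applies. Here $\tau$ only sets the scale of the inputs and states, and it does not appear in (2). $\square$

**Remark 3.** By Lemma 2(i), the conclusion survives all sufficiently small changes of the tensors. For example, weak pairwise lateral inhibition may be added to (14). By Proposition 1, no homogeneous network of maximal order two can be programmed for any target.

## 6 Extension to uniform hypergraphs of order at least four

For $p=t-1\ge3$, consider

$$f_i=2S_p-z_i^p+\tau^{p-1}\Big(\frac3pS_1^p+\frac{z_i}{p-1}\big((p+1)S_{p-1}-2S_1^{p-1}\big)\Big). \tag{15}$$

**Theorem 4.** *Let $t\ge4$. For $\tau>0$, (15) defines a homogeneous uniform network of order $t$ with a strictly positive tensor. For every target there are $n_0$ and $\tau_0>0$ such that this network can be programmed for the target whenever $n\ge n_0$ and $0<\tau<\tau_0$.*

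**Proof.** Every term in (15) has degree $p$. Consider a monomial in which $z_i$ has exponent $e\le p-1$. Its coefficient in $\frac3pS_1^p-\frac2{p-1}z_iS_1^{p-1}$ is its multinomial coefficient times

$$\frac3p-\frac{2e}{p(p-1)}\ge\frac1p.$$

The other contributions to this monomial are nonnegative. The coefficient of $z_i^p$ in (15) is $1+\tau^{p-1}(1+3/p)$. Hence the tensor is strictly positive.

Since $p\ge3$, the derivative of $S_{p-1}$ with respect to a vanishing coordinate is zero. Therefore

$$\Psi=\frac{(p+1)S_{p-1}-2S_1^{p-1}}{p-1},\qquad\Gamma=\frac3pS_1^p$$

satisfy (12), and Lemma 3 applies. $\square$

For $k=1$, the tensor of (1) has all entries equal to one. If the largest input is unique, its neuron then wins from every positive initial state [2]. The next theorem describes what happens arbitrarily near this tensor.

**Theorem 5.** *Let $t\ge5$. For every target there is $n_0$ with the following property. For all $n\ge n_0$ and $\eta_0\in(0,1)$, some homogeneous uniform network of order $t$, with all tensor entries in $(1-\eta_0,1+\eta_0)$, can be programmed for the target.*

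**Proof.** For $0<\tau\le1$, put

$$h_i(\xi)=\xi_i^2\Big(2\sum_j\xi_j^2-3+4\xi_i-\tfrac72\xi_i^2\Big)+\tau\xi_i,\qquad f_i(z)=S_1^{t-1}\big(1+\eta\,h_i(z/S_1)\big).$$

Since $t-1\ge4$, each $f_i$ is a polynomial all of whose terms have degree $t-1$. A product of powers of $z_i,S_1,S_2$ has tensor entries in $[0,1]$. The tensor of $f$ therefore differs entrywise from the all-ones tensor by at most $14\eta$.

Write $\xi=z/S_1$, $S_1^{t-1}=1+\eta c$, $b_i=1+\eta\tilde\beta_i$ and $r_i=\tilde\beta_i-h_i(\xi)$. In the time $\eta s$,

$$\begin{aligned}
\dot\xi_i&=\xi_i\Big(r_i-\sum_j\xi_jr_j\Big)+O(\eta),\\
\eta\dot c&=(t-1)\Big(\sum_j\xi_jr_j-c\Big)+O(\eta).
\end{aligned}\tag{16}$$

By Lemma 2(iii), it suffices to treat the first equation with $\eta=0$, on the simplex $\sum_i\xi_i=1$.

Take $N$ and $\beta$ from Theorem 2 with $p=2$, and let $n=n_0=N+1$. Put $\xi_i=\tau x_i$ for $i\le N$, and define $T_r$ as in Lemma 3. Then $\xi_n=1-\tau T_1$. The polynomial $-3\xi_n^2+4\xi_n^3-\frac32\xi_n^4$ equals $-\frac12$ at $\xi_n=1$ and has derivative $-6\xi_n(1-\xi_n)^2$. Hence

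$$h_i=\tau^2g(x_i)+O(\tau^3),\qquad h_n=\tau-\tfrac12-\tau^2(T_1-2T_2)+O(\tau^3).$$

Choose $\tilde\beta_i=\tau^2\beta_i$ for $i\le N$, and $\tilde\beta_n=\tau-\frac12$. Then

$$r_i=\tau^2\big(\beta_i-g(x_i)\big)+O(\tau^3),\qquad\sum_{j=1}^n\xi_jr_j=\tau^2\sum_{j=1}^N\sigma(x_j)+O(\tau^3).$$

After time is rescaled by $\tau^2$, the equations for $x$ converge to (8) in $C^1$ on compact sets.

Fix a small $\tau$ by Lemma 2(i). Then (16) emulates the target for all sufficiently small $\eta>0$, with tangential rate $O(\eta)$ in the original time. Lemma 2(i) gives an open set of positive inputs. For $n>n_0$, give the additional neurons inputs in $(0,\frac12)$. Their growth rates along the manifold are at most $-\frac12+O(\eta)$, and Lemma 2(ii) applies. Finally, take $14\eta<\eta_0$. $\square$

## 7 Application: Outcomes Selected by Constant Inputs

**Corollary 1.** *Let $K$ be a positive integer. For all sufficiently large $n$, each of the following occurs in network (2) for a nonempty open set of positive inputs.*

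*(i) There are at least $K$ exponentially stable limit cycles.*

*(ii) There is a locally attracting invariant manifold on which every ergodic invariant probability measure has at least $K$ positive Lyapunov exponents.*

*The same holds for the networks of Theorems 3(ii), 4 and 5, with their coupling parameters chosen as in those theorems.*

**Proof.** (i) Take $X=-\sin(Kx)$ on the circle. Choose disjoint closed intervals around its $K$ sinks such that $\phi_1$ contracts each into its own interior. For small $\varepsilon$, the map $\iota^{-1}P^q\iota$ does the same. It therefore has exactly one fixed point in each interval, and this point is close to the sink.

By Definition 3, the images of this point under $P,\dots,P^q$ stay in the same interval. They are also fixed by $P^q$, so they coincide. This gives $K$ distinct periodic orbits that are exponentially stable within $\mathcal M$. Normal attraction makes them exponentially stable in the network.

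(ii) Let $X$ be the suspension of a hyperbolic automorphism of $\mathbb T^{2K}$ with $K$ expanding eigenvalues. The map $\phi_1$ has a strictly invariant, uniformly expanded cone field around its $K$-dimensional strong unstable bundle. This property is open in $C^1$, so $P^q$ has it for small $\varepsilon$. At every point of $\mathcal M$ there is then a $K$-dimensional space of tangent vectors that grow exponentially. $\square$

**Remark 4.** These outcomes attract open sets of positive initial states, and none of them is WTA, WSA or VWTA. The construction is local. One neuron is much more active than the others, and the input region and the basin of attraction may be very small. We do not estimate $n_0$.

## 8 CONCLUSION

Homogeneity makes a pairwise competition matrix symmetric, which rules out sustained oscillation. At higher orders homogeneity no longer implies supersymmetry. We have shown that a single homogeneous inhibitory law can then approximate every smooth flow on a closed manifold, up to one fast rotation, through the choice of its size and its constant inputs. Analogous results hold for three-body inhibition with linear self-inhibition, for every uniform order $t\ge4$, and arbitrarily near the exact WTA tensor for $t\ge5$. The invariance of outcomes found in [2] therefore depends on the particular tensor studied there.

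Our proof does not cover uniform order three. In that case $\Psi$ in (13) would be a multiple of $S_1$, which cannot satisfy (12). It remains open whether purely three-body homogeneous competition can oscillate at all, and whether the additional rotation in our theorems can be removed.
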